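# Fairness Bounds for Generalized Linear Models with a Single Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

The fair generalized linear model of Do et al. (2022) rests on one guarantee: a convex penalty on the linear components bounds the group disparities in expected outcomes and log-likelihoods, with constants that do not depend on the penalty weight. In this paper we give a short proof of both bounds that requires no estimates of derivatives. The fitted coefficients stay in a ball, and on that ball each gap between groups is a Lipschitz function that vanishes on the null space of the penalty. An orthogonal projection then gives the result. The argument also covers models with an intercept, for which the original coefficient estimate fails. In addition, we show that the integrability left implicit in the original statement cannot simply be omitted.

## 1. Introduction

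Measures of disparity between groups are usually not convex in the parameters of a model, so fair predictors are often trained with a convex surrogate. One must then show that the surrogate controls the disparity. For generalized linear models (GLMs), this is the main result of Do et al. (2022, Theorems 3.6 and 3.7).

Their proof first applies the mean value theorem and the Cauchy–Schwarz inequality. This leaves the second moment of a derivative at an unknown random point, which moves with the penalty weight. The rest of the proof estimates that moment, using a condition-number bound on the coefficients, eigenvalue bounds on the predictors, and a separate calculation for each fairness criterion.

We show that this moment need not be introduced at all (Table 1). Our contributions are:

- Proving both bounds with one three-step argument, for binary, multiclass, continuous and count outcomes;
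- Allowing a singular penalty matrix, and hence an intercept;
- Checking that the result holds whenever the original constants are finite, and showing by example that some integrability condition is necessary.

All proofs are given in Appendix A.

*Table 1. Ingredients of the two proofs (✓: used).*

| Ingredient | Do et al. (2022) | Theorem 3.3 |
|---|:-:|:-:|
| Mean value theorem and Cauchy–Schwarz | ✓ | |
| Condition-number bound on the coefficients | ✓ | |
| Eigenvalue bounds at a random intermediate predictor | ✓ | |
| Moment estimate for the derivative of the mean | ✓ | |
| Moment estimate for the derivative of the log-likelihood | ✓ | |
| Two textbook properties of convex functions | | ✓ |
| Projection onto the null space of the penalty | | ✓ |

## 2. Related Work

We group earlier work according to whether it concerns the model or the method of proof.

For linear and logistic regression, Berk et al. (2017) proposed convex penalties on differences of linear components across groups, and Bechavod and Ligett (2017) used related penalties for binary classification. Wu et al. (2018) studied how convex surrogates bound the disparity of a classifier. The closest work is Do et al. (2022), to whom the criteria, the estimator and the inequalities below are due. Scutari et al. (2022) and Lin and Booth (2026) developed fair GLMs with different penalties and constraints.

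The tools in our proof are classical. Comparing a penalized minimizer with a point of zero penalty is a standard step in the analysis of penalty methods (Fiacco and McCormick, 1968). Controlling a Lipschitz function by the distance to a set is the idea behind the exact penalty principle of Clarke (1983, Proposition 2.4.3). Controlling that distance by a residual is an error bound in the sense of Hoffman (1952), and Ye (2012) discusses the combination of the two. The properties of convex functions are from Rockafellar (1970).

Our contribution is the observation that these tools suffice for the fair GLM. We know of no earlier proof of its guarantee other than the original one.

## 3. Problem Formulation

### 3.1. Notation and Problem Definition

A GLM with canonical link has linear component $\theta=\mathbf X\beta$, where $\beta\in\mathbb R^p$. Its log-likelihood and mean function are

$$
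\ell_y(\theta)=\frac{y^{T}\theta-b(\theta)}{a(\phi)}+c(y,\phi),\qquad \mu=\nabla b,
$$

where $b$ is smooth and convex and $a(\phi)>0$ is fixed. Usually $\mathbf X$ is a row vector and $\theta$ is a scalar. For multiclass outcomes, $\mathbf X$ is a block matrix with one row per logit. We write $B_r$ for the closed Euclidean ball of radius $r$ about the origin.

Let $\mathbf X^{ky}$ have the distribution of the predictors in group $k$ given the outcome $y$. There are finitely many groups. Outcomes are discretized into finitely many regions if necessary, each represented by a fixed value $y$. The joint distribution of $\mathbf X^{ky}$ and $\mathbf X^{ly}$ is arbitrary.

For $\lambda\ge0$, the fair GLM (F-GLM) estimator $\widehat\beta_\lambda$ minimizes $L+\lambda P$, where

$$
L(\beta)=\frac{\mathbb E[b(\mathbf X\beta)-Y^{T}\mathbf X\beta]}{a(\phi)},\qquad
P(\beta)=\frac1\kappa\sum_{k,l,y}\mathbb E\|\mathbf X^{ky}\beta-\mathbf X^{ly}\beta\|^2 .
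$$

Here $L$ is the expected negative log-likelihood without its constant term, and $\kappa>0$ is a normalizing constant.

We work in the setting of Do et al. (2022), with its conventions written out:

1. The function $b$ is finite everywhere, and each coordinate of $\mu$ is Lipschitz or convex. This is their condition that $\mu'$ be bounded or increasing. It holds for Bernoulli, multinomial, normal and Poisson outcomes.
2. The penalty and the linear term of $L$ are well defined: $\mathbf X$ and the $\mathbf X^{ky}$ have finite second moments, and $Y^T\mathbf X$ is integrable.
3. The minimizers $\widehat\beta_\lambda$ exist, and the ordinary GLM solution $\widehat\beta_0$ is unique.

The loss $L$ is convex and may take the value $+\infty$. It is lower semicontinuous, by Fatou's lemma applied to $b(\mathbf X\beta)-b(0)-\mu(0)^T\mathbf X\beta\ge0$.

### 3.2. Fairness Criteria

**Definition 3.1 (Group Gap).** Given groups $k,l$, an outcome $y$ and a real function $h$, let

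$$
g_h(\beta)=\mathbb E[h(\mathbf X^{ky}\beta)]-\mathbb E[h(\mathbf X^{ly}\beta)]. \tag{1}
$$

The criterion of *equalized expected outcomes* asks that these gaps vanish when $h$ is a coordinate of $\mu$. The criterion of *equalized expected log-likelihoods* asks the same for $h=\ell_y$.

### 3.3. A Projection Bound for Quadratic Penalties

**Lemma 3.2.** *Let $\mathbf Q$ be a positive semidefinite matrix, and let $g:B_R\to\mathbb R$ be a Lipschitz function that vanishes on $B_R\cap\ker\mathbf Q$. Then there is $C>0$ such that $g(\beta)^2\le C\,\beta^T\mathbf Q\beta$ for all $\beta\in B_R$.*

The lemma reduces the desired inequality to its most obvious case: a model with zero penalty has zero gap.

### 3.4. The Fairness Guarantee for the F-GLM

The following statement contains Theorems 3.6 and 3.7 of Do et al. (2022).

**Theorem 3.3.** *The radius $R=\sup_{\lambda\ge0}\|\widehat\beta_\lambda\|$ is finite. Given $k,l,y$, let $h$ be a coordinate of $\mu$ or the log-likelihood $\ell_y$. Suppose that the expectations in (1) are finite for every $\beta$, or merely on some ball $B_r$ with $r>R$. Then there is $C_h>0$ such that, for all $\lambda\ge0$,*

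$$
\Big(\mathbb E[h(\mathbf X^{ky}\widehat\beta_\lambda)]-\mathbb E[h(\mathbf X^{ly}\widehat\beta_\lambda)]\Big)^2
\le C_h\,\mathbb E\|\mathbf X^{ky}\widehat\beta_\lambda-\mathbf X^{ly}\widehat\beta_\lambda\|^2. \tag{2}
$$

For a vector-valued mean, one sums (2) over the coordinates. Since $\lambda P(\widehat\beta_\lambda)\le L(0)-L(\widehat\beta_0)$, the theorem also shows that every squared gap is $O(1/\lambda)$.

No rank condition is placed on the penalty. By contrast, Lemma A.1 of Do et al. (2022), which they use for Poisson outcomes and for the normal log-likelihood, divides by the smallest eigenvalue of the matrix of $P$. An intercept cancels in every difference $\mathbf X^{ky}-\mathbf X^{ly}$ and makes that eigenvalue zero.

## 4. Integrability

Here we compare the finiteness hypothesis of Theorem 3.3 with what the original proof requires.

For Bernoulli, multinomial and normal outcomes the hypothesis is automatic, because $h$ grows at most quadratically. It is also automatic for bounded predictors, and so for the empirical estimator.

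For the remaining scalar families, put

$$
S=\max\{\|\mathbf X^{ky}\|,\|\mathbf X^{ly}\|\},\qquad H=\sup_{|t|\le RS}|h'(t)|.
$$

Do et al. (2022, Appendices A.4 and A.5) obtain constants free of $\lambda$ by replacing $\|\widehat\beta_\lambda\|$ with an upper bound for $R$, and the norm of the unknown intermediate predictor with an upper bound for $S$. The resulting constants are finite only if $\mathbb E[H^2]<\infty$.

For Poisson outcomes this means $\mathbb E[e^{2RS}]<\infty$, which gives our hypothesis with $r=2R$. (If $R=0$, then (2) is trivial.) Thus Theorem 3.3 covers the original result for all four families treated in that paper. For any other family, it suffices to change one line of the proof.

**Proposition 4.1.** *Inequality (2) also holds if the finiteness hypothesis of Theorem 3.3 is replaced by $\mathbb E[SH]<\infty$. In particular, it holds whenever $\mathbb E[H^2]<\infty$. Here $\mu$ need not be Lipschitz or convex.*

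The original statements mention no integrability condition. In their generality, which explicitly allows dependence between $\mathbf X^{ky}$ and $\mathbf X^{ly}$, some such condition is needed.

**Proposition 4.2.** *There is a correctly specified Poisson model satisfying the conventions of Section 3.1 in which both sides of (2) are finite for each $\lambda$, but no constant works for all $\lambda$, for either criterion.*

## 5. Conclusions

We derived both fairness bounds for the F-GLM from the boundedness of its solution path and one projection. Convexity supplies the regularity that was previously obtained by estimating derivatives, and singular penalties need no special treatment.

One limitation is that our constant is less explicit. It involves a Lipschitz constant of the gap and the smallest positive eigenvalue of a penalty matrix. When $h'$ is bounded, the original constant $\sup|h'|^2$ is more convenient for numerical use.

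## A. Proofs

We use two textbook facts (Rockafellar, 1970, Corollary 8.7.1 and Theorem 10.4). Their short proofs are recalled in Appendix A.5.

- **(F1)** If a lower semicontinuous convex function $f:\mathbb R^p\to(-\infty,\infty]$ has exactly one minimizer, then every sublevel set $\{f\le t\}$, $t\in\mathbb R$, is bounded.
- **(F2)** A finite convex function on $B_r$ is Lipschitz on $B_R$ for every $R<r$.

### A.1. Lemma 3.2

Let $M>0$ be a Lipschitz constant for $g$, and let $\delta$ be the smallest positive eigenvalue of $\mathbf Q$ (take $\delta=1$ if $\mathbf Q=0$). The orthogonal projection $\nu$ of $\beta\in B_R$ onto $\ker\mathbf Q$ lies in $B_R$, so $g(\nu)=0$. Since $\beta-\nu$ is orthogonal to $\ker\mathbf Q$,

$$
g(\beta)^2\le M^2\|\beta-\nu\|^2\le\frac{M^2}{\delta}\,\beta^T\mathbf Q\beta. \qquad\blacksquare
$$

### A.2. Theorem 3.3

*The path is bounded.* Since $P\ge0$ and $P(0)=0$, optimality gives

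$$
L(\widehat\beta_\lambda)\le L(\widehat\beta_\lambda)+\lambda P(\widehat\beta_\lambda)\le L(0)<\infty .
$$

Hence $R<\infty$ by (F1).

*The gap is Lipschitz on $B_R$.* The function $h$ is Lipschitz, convex, or (for $\ell_y$) concave. Each expectation in (1) inherits that property as a function of $\beta$; in the Lipschitz case the constant is multiplied by the mean norm of the predictor. In the other two cases (F2) applies. So both expectations are Lipschitz on $B_R$, and so is $g_h$.

*The gap vanishes where the penalty does.* Let $\mathbf Q=\mathbb E[(\mathbf X^{ky}-\mathbf X^{ly})^T(\mathbf X^{ky}-\mathbf X^{ly})]$, so that

$$
\beta^T\mathbf Q\beta=\mathbb E\|\mathbf X^{ky}\beta-\mathbf X^{ly}\beta\|^2 .
$$

If $\beta\in B_R\cap\ker\mathbf Q$, then $\mathbf X^{ky}\beta=\mathbf X^{ly}\beta$ almost surely, and so $g_h(\beta)=0$.

Lemma 3.2 now gives $g_h(\beta)^2\le C_h\,\beta^T\mathbf Q\beta$ on $B_R$, which contains every $\widehat\beta_\lambda$. $\blacksquare$

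### A.3. Proposition 4.1

For $\beta,\gamma\in B_R$ we have $|h(\mathbf X^{ky}\beta)-h(\mathbf X^{ky}\gamma)|\le SH\|\beta-\gamma\|$, and likewise for group $l$. Taking expectations shows that $g_h$ is finite and Lipschitz on $B_R$. The other two steps of Appendix A.2 are unchanged. Finally, $\mathbb E[H^2]<\infty$ suffices because $2SH\le S^2+H^2$. $\blacksquare$

### A.4. Proposition 4.2

Let $Z$ be exponential with mean $1$, and let $W=e^{Z/3}$. Then $\mathbb E[W^2]=3$, and

$$
\mathbb E[We^{sZ}]=\infty\quad\text{for } s\ge2/3. \tag{3}
$$

Take two equally likely groups and a single outcome region, with $\mathbf X^{1y}=(Z,W)$ and $\mathbf X^{2y}=(Z,0)$. Let $Y$ follow the Poisson model with coefficient vector $(5/6,-1)^T$. The vector $(u,w)=\mathbb E[Y\mathbf X]$ is finite, with $w>0$ and $u\ge\frac12\mathbb E[Ze^{5Z/6}]=18$.

For $\beta=(s,t)^T$, the penalty is a positive multiple of $t^2$, and

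$$
L(s,t)=\tfrac12\,\mathbb E\big[e^{sZ}(1+e^{tW})\big]-us-wt .
$$

This loss is finite exactly when $s<1$ and $t\le0$. On that domain it is strictly convex and at least $-us-wt$, so its sublevel sets are compact. Hence there is a unique minimizer $(s_\lambda,t_\lambda)$ for each $\lambda\ge0$, and both sides of (2) are finite there.

The function $L(s,0)=(1-s)^{-1}-us$ is uniquely minimized at $s_*=1-u^{-1/2}>2/3$. Optimality gives

$$
L(s_\lambda,t_\lambda)+\lambda P(s_\lambda,t_\lambda)\le L(s_*,0).
$$

Thus $t_\lambda\to0$ as $\lambda\to\infty$. By compactness and lower semicontinuity, also $s_\lambda\to s_*$.

For $2/3\le s<1$, Fatou's lemma and (3) give $(L(s,t)-L(s,0))/|t|\to-\infty$ as $t\uparrow0$. So $(s,0)$ is never a penalized minimizer, and $t_\lambda<0$ for large $\lambda$. By Fatou's lemma and (3) again,

$$
\frac{|g_\mu(\widehat\beta_\lambda)|}{|t_\lambda|}
=\mathbb E\Big[e^{s_\lambda Z}\,\frac{1-e^{t_\lambda W}}{|t_\lambda|}\Big]\longrightarrow\infty .
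$$

The right side of (2) is $3C_ht_\lambda^2$, so no constant works for $h=\mu$. The same holds for $h=\ell_y$, because $g_{\ell_y}(s,t)=yt\,\mathbb E[W]-g_\mu(s,t)$. $\blacksquare$

### A.5. Facts (F1) and (F2)

For (F1), let $z$ be the minimizer. By lower semicontinuity and compactness, $f\ge f(z)+\varepsilon$ on the unit sphere about $z$, for some $\varepsilon>0$. Convexity gives $f(x)\ge f(z)+\varepsilon\|x-z\|$ outside that sphere. $\blacksquare$

For (F2), let $\varepsilon=(r-R)/2$. A convex function is continuous in the interior of its domain, so $|f|\le M$ on $B_{R+\varepsilon}$ for some $M$. Given distinct $x,x'\in B_R$, extend the segment from $x'$ through $x$ by a length $\varepsilon$, to a point $z$. Slopes of a convex function increase along a line, so

$$
\frac{f(x)-f(x')}{\|x-x'\|}\le\frac{f(z)-f(x)}{\varepsilon}\le\frac{2M}{\varepsilon}. \qquad\blacksquare
$$
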